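# Tight Pass Bounds and Linear-Work Parallel Approximation for Min-Sum Set Cover

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blelloch, Peng, and Tangwongsan (SPAA 2011) approximate unweighted min-sum set cover within $4+\varepsilon$ by processing logarithmically many buckets in sequence, each with a subroutine called MaNIS. We determine how much of this sequential dependence is necessary. We count passes over the sets, since one pass can answer a whole batch of MaNIS calls.

Let $n$ be the number of elements and $M$ the total size of the sets. We prove that every randomized $p$-pass algorithm with $n^{O(1)}M^{1-\tau}$ bits of memory, for fixed $\tau>0$, has approximation ratio $\Omega\big((n/\log n)^{1/(2^{p+1}-1)}\big)$. With memory nearly linear in $n$, we attain ratio $O\big(n^{1/(2^{p+1}-1)}\big)$ in $p$ passes and ratio $4+\varepsilon$ in $\log_2\log_2 n+O(\varepsilon^{-2})$ passes. In this range of memory, every constant ratio above 4 therefore takes $\log_2\log_2 n\pm O(1)$ passes. For fixed $\varepsilon$, we also obtain a CRCW PRAM algorithm with $O(M)$ expected work and $O(\log M(\log\log M)^2)$ expected depth that achieves ratio $4+\varepsilon$ with high probability.

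**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Algorithms, Theory

**Keywords:** Lower bounds, parallel algorithms, streaming algorithms, min-sum set cover

## 1. INTRODUCTION

Min-sum set cover is the ordering version of set cover. It models tasks such as sequencing diagnostic tests so that the average fault is found early. Given a universe $\mathcal U$ of $n$ elements and a family $\mathcal F$ of sets covering it, the goal is to order the sets so as to minimize the sum, over all elements, of the position of the first set containing the element. We write $\mathsf{opt}$ for the optimal value and $M=\sum_{S\in\mathcal F}|S|$. The greedy algorithm is a 4-approximation, and achieving any smaller constant is NP-hard [BBH+98, FLT04].

Blelloch, Peng, and Tangwongsan [BPT11] (BPT) parallelized greedy by grouping the sets into buckets according to their number of uncovered elements. From each bucket in turn, they select a maximal nearly independent set (MaNIS). This one algorithm approximates set cover, max cover, and min-sum set cover in $O(M)$ work and $O(\log^3M)$ depth. For set cover, Dhulipala et al. [DDLM24] reduced the depth to $O(\log^2M\log\log M)$ using faster CRCW primitives, and noted that similar bounds can be obtained for BPT's algorithm. Both algorithms keep a chain of logarithmically many buckets.

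Whether that chain is necessary depends on the problem. A bucket can be processed in one pass over the sets, so results on streaming algorithms bear on the question. For set cover, Chakrabarti and Wirth [CW16] showed that a logarithmic ratio requires $\Omega(\log n/\log\log n)$ passes when memory is nearly linear in $n$; see [AS26] for larger memory. For max cover with a given budget, $O(1/\varepsilon)$ passes achieve $1-1/e-\varepsilon$ [MV17]. For min-sum set cover, BPT's analysis gives $O(\varepsilon^{-1}\log n)$ passes. We know of no better upper bound and no earlier lower bound.

**Our Contributions:** We show that min-sum set cover lies strictly between the other two problems. Throughout, the problem is unweighted, logarithms are base 2, and $D=2^{p+1}-1$.

— *Lower bound.* With $n^{O(1)}M^{1-\tau}$ bits of memory, $p$ passes cannot achieve a ratio better than $\Omega((n/\log n)^{1/D})$, even for estimating $\mathsf{opt}$. The same holds for $p$ adaptive rounds of black-box MaNIS calls, with $n^{O(1)}M^{1-\tau}$ calls in total and unlimited computation between rounds.

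— *Matching algorithm.* Ratio $O(n^{1/D})$ is achievable in $p$ passes, and ratio $4+\varepsilon$ in $\log\log n+O(\varepsilon^{-2})$ passes. Up to logarithmic factors, the optimal ratios for one, two, and three passes are thus $n^{1/3}$, $n^{1/7}$, and $n^{1/15}$.

— *Parallel depth.* For fixed $\varepsilon$, ratio $4+\varepsilon$ is achievable with high probability in $O(M)$ expected work and $O(\log M(\log\log M)^2)$ expected depth on a CRCW PRAM. We use fast primitives as in [DDLM24]. The further saving of a factor $\log M/\log\log M$ comes from the shorter chain.

The lower bound concerns passes and black-box calls. It is not a depth lower bound for arbitrary PRAM algorithms.

## 2. PRELIMINARIES AND NOTATION

We assume $n\ge4$. Sets are nonempty and have $O(\log M)$-bit identifiers, and two sets may have the same contents. For a list $W$ of sets, $\mathrm{rem}(W)$ is the number of elements it leaves uncovered. Define

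$$\mathrm{cost}(S_1,\dots,S_N)=\sum_{i=1}^N \mathrm{rem}(S_1,\dots,S_{i-1}).$$

For a list covering $\mathcal U$, this is the min-sum objective. We allow repeated sets, since deleting a repetition does not increase the cost.

In a *pass*, the algorithm sees the sets one at a time, in an adversarial order. It has unlimited computation and free access to a random string. Its output is determined by its final memory and that string.

BPT's *ranked $(\varepsilon,\delta)$-MaNIS* of a family is a subfamily that can be listed so that two conditions hold. Each listed set has at least a $1-\varepsilon-\delta$ fraction of its elements outside the earlier sets. Each unlisted set has less than a $1-\varepsilon$ fraction outside the whole list. Our buckets contain sets of very different sizes, so we also need a version with an absolute threshold, as in [CKW10, CW16].

**Definition 2.1 (Sweep)** *Fix $\kappa\in[\frac12,1]$, and let $B\subseteq\mathcal U$ be the uncovered elements. For $\lambda\ge1$, a $\lambda$-sweep is a list of sets, together with an assignment of each element of $B$ that the list covers to a listed set containing it, such that*

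1. *each listed set is assigned at least $\kappa\lambda$ elements, and*
2. *afterward, every set in $\mathcal F$ has fewer than $\lambda$ uncovered elements.*

A *black-box algorithm* accesses the sets only through calls. A call specifies $B\subseteq\mathcal U$ and an arbitrary test on the identifier and contents of a set. It returns a ranked MaNIS or a sweep of the nonempty sets $S\cap B$ for which $S$ passes the test, along with a covering set for each newly covered element. Calls in the same *round* are simultaneous. The algorithm must work whichever valid answers it receives.

**Fact 2.2** *A black-box algorithm with $p$ rounds and $Q$ calls can be simulated in $p$ passes with $O(Qn\log M)$ bits.*

PROOF. For a sweep, accept an arriving set if it has at least $\lambda$ uncovered elements. For MaNIS, use the threshold $(1-\varepsilon)|S\cap B|$. A call accepts at most $n$ sets. Storing all the answers suffices to determine the later calls. □

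## 3. LOWER BOUND

**Theorem 3.1** *Let $p\ge1$ and $t\ge n$ be integers, and let $1\le\alpha\le\frac1{350}(n/\ln t)^{1/D}$. Suppose that a randomized $p$-pass algorithm, on every instance with at most $n$ elements and size at most $2ptn$, outputs with probability at least $2/3$ an $\alpha$-approximate ordering, or a value in $[\mathsf{opt},\alpha\,\mathsf{opt}]$. Then it uses at least $t/(72p^4)-\log t$ bits of memory.*

**Corollary 3.2** *Fix $c>0$ and $0<\tau<1$. A randomized $p$-pass algorithm with $n^cM^{1-\tau}$ bits of memory has ratio $\alpha=\Omega((n/\log n)^{1/D})$ on instances with at most $n$ elements and size $n^{O(1)}$. In particular,*

$$p\ \ge\ \log\log n-\log\log(2\alpha)-O(1).$$

*The same holds for a black-box algorithm with $p$ rounds and $n^cM^{1-\tau}$ calls.*

We take from Chakrabarti and Wirth [CW16] the idea of encoding a pointer by removing the target's elements from the source's elements. In their set cover instances, each step of the pointer path contributes one set. For the min-sum objective, later steps can contribute many more sets, because fewer elements are still waiting. Balancing these two quantities produces the doubly exponential parameters below. We also replace their algebraic tree by a layered graph with random colorings. This makes the memory bound nearly as large as the input.

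### 3.1 The Instances

Let $b=2\lceil64\alpha\rceil$ and $\ell=\lfloor8\ln(bt)\rfloor+1$. The universe has $n_0=\ell b^D$ elements. Since $b\le130\alpha\le t$, we have $\ell\le17\ln t$. As $D\ge3$, the hypothesis on $\alpha$ then gives $n_0\le n$. For $0\le j\le p$, set

$$d_j=\tfrac12b^{2^{p-j}},\qquad k=d_0,\qquad s_j=\frac{k}{d_j},\qquad R_j=\frac{n_0}{d_1\cdots d_j},\qquad h=2^{p+1}\ell .$$

All of these are integers, and $d_{j-1}=2d_j^2$. Direct calculation gives

$$s_jR_j=2^jn_0,\qquad R_p=hk,\qquad hk^2=2^{p-1}bn_0. \tag{1}$$

Take $p$ disjoint layers of $t$ nodes each. Every node $v$ has a coloring $\chi_v:\mathcal U\to\{1,\dots,k\}$. For $v$ in layer $j$, let $Y_v=\{e:\chi_v(e)\le s_j\}$. A *path* is any choice $v_1,\dots,v_p$ of one node per layer. For a given path, write $X_j=Y_{v_1}\cap\dots\cap Y_{v_j}$.

**Lemma 3.3** *There are colorings such that, for every path,*

1. *$R_j/2\le|X_j|\le2R_j$ for all $j$, and*
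2. *for every node $v$ off the path, each color class of $\chi_v$ contains at most $2h$ elements of $X_p$.*

PROOF. Choose all colors independently and uniformly. Then $|X_j|$ is binomial with mean $R_j\ge h$. Each count in (2) is binomial with mean $R_p/k=h$. By the Chernoff bounds, each inequality fails with probability at most $e^{-h/8}$. The number of inequalities is at most $t^p(2p+ptk)\le(bt)^{2^{p+1}}<e^{h/8}$. □

Fix such colorings. An instance is determined by the inputs of $p+1$ players.

- Player 0 holds a node $v_1$ of layer 1. This player contributes the set $\mathcal U\setminus Y_{v_1}$, and $t$ singletons that together cover $\mathcal U$.
- Player $j$, for $1\le j<p$, holds a map $f_j$ from layer $j$ to layer $j+1$. Each node $v$ of layer $j$ contributes the sets $\chi_v^{-1}(i)\setminus Y_{f_j(v)}$ for $1\le i\le s_j$.
- Player $p$ holds a map $f_p$ from layer $p$ to $\{0,1\}$. Each node $v$ with $f_p(v)=1$ contributes the sets $\chi_v^{-1}(i)$ for $1\le i\le s_p$.

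Empty sets are omitted. The sets of any one node are disjoint, so $t\le M\le2ptn$. The inputs determine a path by the rule $v_{j+1}=f_j(v_j)$, ending in the bit $v_{p+1}=f_p(v_p)$.

**Lemma 3.4** *If $v_{p+1}=1$, then $\mathsf{opt}<2^{p+2}n_0$. Whatever the value of $v_{p+1}$, every list that covers $\mathcal U$ without using a set of the node $v_p$ costs at least $2^{p-5}bn_0$.*

PROOF. Suppose $v_{p+1}=1$. List $\mathcal U\setminus Y_{v_1}$, followed by the sets of $v_1,\dots,v_p$ in that order. When the sets of $v_j$ begin, all uncovered elements lie in $X_j$, and the sets of $v_p$ finish the cover. By (1), the cost is at most

$$n_0+\sum_{j=1}^ps_j\cdot2R_j<2^{p+2}n_0.$$

For the second claim, consider the elements of $X_p$. The set $\mathcal U\setminus Y_{v_1}$ and the sets of $v_1,\dots,v_{p-1}$ contain none of them. A singleton, or a set of a node off the path, contains at most $2h$. Hence the $i$th element of $X_p$ to be covered waits at least $i/(2h)$ steps. The cost is at least

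$$\frac{|X_p|^2}{4h}\ge\frac{hk^2}{16}=2^{p-5}bn_0. \qquad\square$$

### 3.2 The Reduction

We need a form of the pointer-chasing bound of Nisan and Wigderson [NW93]; see [GM09] for many players and [Yeh20] for this style of proof. We include the argument because we need the exact number of rounds.

**Lemma 3.5** *Let the players' inputs be independent and uniform. Consider a deterministic protocol with $p$ rounds, in each of which players $p,p-1,\dots,0$ broadcast fixed-length messages in that order, using $C$ bits in total. Any function of the transcript and $v_1,\dots,v_p$ equals $v_{p+1}$ with probability at most $\frac12+p\sqrt{(C+p\log t)/t}$.*

PROOF. Let $Z_j$ consist of $v_1,\dots,v_j$ and the messages of the first $j$ rounds. Let $\Delta_j$ be the expected total variation distance between the law of $v_{j+1}$ given $Z_j$ and the uniform law. Then $\Delta_0=0$, and the success probability is at most $\frac12+\Delta_p$.

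Fix $j\ge1$. Let $Z'$ consist of $Z_{j-1}$ and the round-$j$ messages of players $p,\dots,j$. Each value of $Z_{j-1}$, $Z'$, or $Z_j$ defines a product set of inputs. Passing from $Z_{j-1}$ to $Z'$ restricts only the inputs of players $j,\dots,p$, so it does not change the conditional law of $v_j$. Passing from $Z'$ to $Z_j$ restricts only the inputs of players $0,\dots,j-1$, so it does not change the conditional law of $f_j$.

Let $g(Z',v)\in[0,1]$ be the distance from uniform of $f_j(v)$ given $Z'$. The two observations give

$$\Delta_j=\mathbf E\,g(Z',v_j)\le\Delta_{j-1}+\frac1t\sum_v\mathbf E\,g(Z',v).$$

The values $f_j(v)$ are independent, so their mutual informations with $Z'$ satisfy

$$\sum_vI(f_j(v);Z')\le I(f_j;Z')\le C+p\log t.$$

Pinsker's and Jensen's inequalities now give $\Delta_j\le\Delta_{j-1}+\sqrt{(C+p\log t)/t}$. □

**Proof of Theorem 3.1:** Suppose the algorithm uses $w$ bits. Present the sets of player $p$ first and those of player 0 last. The players simulate the algorithm by broadcasting its memory, so $C=p(p+1)w\le2p^2w$.

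Since $\alpha\le b/128$, Lemma 3.4 shows that a correct output determines $v_{p+1}$ once $v_p$ is known. A correct value is below $2^{p-5}bn_0$ exactly when $v_{p+1}=1$. A correct ordering contains the identifier of a set of $v_p$ exactly when $v_{p+1}=1$.

Fix a random string that succeeds on at least $2/3$ of the inputs. Lemma 3.5 gives $2p^2w+p\log t\ge t/(36p^2)$, and the bound follows. ■

**Proof of Corollary 3.2:** If $p>\log\log n$, then $n^{1/D}\le2$ and there is nothing to prove. Otherwise, take $t=\lceil n^{(c+3)/\tau}\rceil$. On the instances above, $n^cM^{1-\tau}\le2pt/n^2$. For large $n$, this is below the bound of Theorem 3.1, even after multiplication by the $O(n\log M)$ factor of Fact 2.2. Thus $\alpha>\frac1{350}(n/\ln t)^{1/D}$. Taking logarithms twice gives the bound on $p$. ■

## 4. A MATCHING ALGORITHM

**Theorem 4.1** *There are deterministic black-box algorithms, using only sweeps, that achieve*

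*(a) ratio $O(n^{1/D})$ in $p$ rounds, for every $p\ge1$, and*

*(b) ratio $4+\varepsilon$ in $\log\log n+O(\varepsilon^{-2})$ rounds, for fixed $0<\varepsilon\le1$ and $\kappa=1$.*

*Both can be implemented with one pass per round and $O(n\log n\log M)$ bits of memory.*

We first explain the idea. A $\lambda$-sweep leaves $O(\sqrt{\lambda\,\mathsf{opt}})$ elements uncovered, regardless of what preceded it. A sweep at $y\lambda$ that follows a sweep at $y^2\lambda$ therefore lists $O(\sqrt{\mathsf{opt}/\lambda})$ sets, however large $y$ is. So we can reach any one threshold $\lambda$ cheaply, by repeatedly taking the square root of $y$.

We do this for all powers of two at once, and call the results *seeds*. We then restart ordinary bucketing from the seeds and concatenate the pieces. Concatenation across geometric scales is familiar from minimum latency problems [BCC+94]. We choose the restart points by a shifting argument, as in [HM85].

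**Definition 4.2 (Profile)** *A nondecreasing function $G$ is a profile from $\theta$ if, for every $\lambda\ge\theta$, we have $G(\lambda)\ge\min(\lambda,n)$ and every $\lambda$-sweep leaves at most $G(\lambda)$ elements uncovered. We write $\gamma_i=G(2^i)/2^{i/2}$.*

**Lemma 4.3** *Let the $i$th set of an optimal ordering newly cover $x_i$ elements. Then $G(\lambda)=\sum_i\min(x_i,\lambda)$ is a profile from 1, and*

$$\int_0^\infty\frac{G(\lambda)^2}{\lambda^2}\,d\lambda\le8\,\mathsf{opt}-4n,\qquad\sum_{i\ge0}\gamma_i^2\le16\,\mathsf{opt}.$$

PROOF. After a $\lambda$-sweep, fewer than $\lambda$ of the $x_i$ elements of the $i$th part are uncovered. Together with $\sum_ix_i=n$, this shows that $G$ is a profile.

Let $s(y)=|\{i:x_i>y\}|$, so that $G(\lambda)=\int_0^\lambda s$. We have

$$\int_0^\infty s^2=\sum_{i,j}\min(x_i,x_j)\le\sum_i(2i-1)x_i=2\,\mathsf{opt}-n.$$

Hardy's inequality [HLP52] states that $\int_0^\infty(\lambda^{-1}\int_0^\lambda s)^2d\lambda\le4\int_0^\infty s^2$ for $s\ge0$. This gives the first bound. The second follows from $\gamma_i^2\le2\int_{2^i}^{2^{i+1}}G(\lambda)^2\lambda^{-2}d\lambda$. □

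In the remaining lemmas, $G$ is any profile from $2^{i_0}$, where $i_0\ge0$ is an integer. For Theorem 4.1 we use the profile of Lemma 4.3 and $i_0=0$. Section 5 needs the general case.

---

**Algorithm 4.1** — min-sum set cover with restarts.

**Parameters:** integers $p,L\ge1$. Let $H=\lceil\log n\rceil$, $u=\lceil(\log n)/D\rceil$, $e_j=(2^j-1)u+2j$, and $\lambda_j=2^{j/L}$.

1. *Seeds ($p$ rounds).* For each $i\ge0$ in parallel, start with all elements uncovered and sweep at $2^{i+e_p},\dots,2^{i+e_1}$. Call the resulting list $V_i$. It is empty for $i\ge H$.
2. *Runs ($L^2$ rounds).* For each $1\le i<H+L$ in parallel, continue from $V_i$ by sweeping at $\lambda_j$ for $j=iL-1,\dots,\max(0,(i-L)L)$. Let $T_i$ be $V_i$ followed by the sets of these sweeps.
3. *Candidates.* For an integer $-L<z<H$, let $I_z=\{i:z<i<H+L,\ i\equiv z \pmod L\}$. Let $\sigma_z$ be the concatenation of the lists $T_i$, $i\in I_z$, in decreasing order of $i$.

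---

### 4.1 Seeds

We measure the overhead of seed $i$ by

$$\omega_i=2^i|V_i|^2+\frac{\mathrm{rem}(V_i)^2}{2^i}+\gamma_i^2.$$

**Lemma 4.4** $\ \sum_{i\ge i_0}\omega_i\le21\cdot2^u\sum_{i\ge i_0}\gamma_i^2$.

PROOF. Before the sweep at $2^{i+e_j}$, at most $G(2^{i+e_{j+1}})$ elements are uncovered. This includes the case $j=p$, because $e_{p+1}\ge\log n$. Each listed set is assigned at least $2^{i+e_j}/2$ elements. Since $e_{j+1}/2-e_j=u/2+1-j$, we get

$$2^{i/2}|V_i|\le2^{u/2}\sum_{j=1}^p2^{2-j}\gamma_{i+e_{j+1}}.$$

The triangle inequality in $\ell_2$ gives $\sum_{i\ge i_0}2^i|V_i|^2\le16\cdot2^u\sum_{i\ge i_0}\gamma_i^2$. Also, $\mathrm{rem}(V_i)^2/2^i\le2^{e_1}\gamma_{i+e_1}^2=4\cdot2^u\gamma_{i+e_1}^2$. Adding the three contributions proves the lemma. □

**Proof of Theorem 4.1(a):** Perform only Step 1. In the first round, also make one 1-sweep, which records a covering set for every element. Output $V_{H-1},\dots,V_0$, followed by the recorded sets of the elements still uncovered. The cost is at most

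$$\sum_{i<H}|V_i|\,\mathrm{rem}(V_{i+1})+\mathrm{rem}(V_0)^2\le\sum_{i<H}(\omega_i+\omega_{i+1})+\omega_0.$$

By Lemmas 4.3 and 4.4, this is $O(2^u\,\mathsf{opt})$, and $2^u\le2n^{1/D}$. Each of the $H$ seeds occupies $O(n\log M)$ bits. ■

### 4.2 Runs

Within a run, *charge* each set the number of elements that are still unassigned just before it. Let $\rho=2^{1/L}$ and $K=\rho/(2\kappa)$, so that $\frac12\le K\le2$.

**Lemma 4.5** *Start with $r$ uncovered elements and sweep at $\lambda_{a-1},\dots,\lambda_{a'}$, where $\lambda_{a'}\ge2^{i_0}$. The total charge is at most*

$$K\int_{\lambda_{a'}}^{\lambda_a}\frac{G(\lambda)^2}{\lambda^2}\,d\lambda+\frac{2r^2}{\lambda_a}+\frac r2.$$

PROOF. A set that is assigned $x$ out of $y$ unassigned elements is charged

$$y=\frac{y^2-(y-x)^2}{2x}+\frac x2.$$

The terms $x/2$ sum to at most $r/2$. Let $r_a=r$, and let $r_j\le G(\lambda_j)$ be the number of elements left after the sweep at $\lambda_j$. In that sweep $x\ge\kappa\lambda_j$, so the other terms sum to at most

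$$\sum_{j=a'}^{a-1}\frac{r_{j+1}^2-r_j^2}{2\kappa\lambda_j}\le\frac{Kr^2}{\lambda_a}+K\sum_{j=a'+1}^{a-1}r_j^2\Big(\frac1{\lambda_j}-\frac1{\lambda_{j+1}}\Big).$$

Because $G$ is nondecreasing, the $j$th term of the last sum is at most $\int_{\lambda_j}^{\lambda_{j+1}}G(\lambda)^2\lambda^{-2}d\lambda$. □

In $\sigma_z$, charge the sets from Step 2 as in their own runs. Charge each set of a seed $V_i$ the amount $\mathrm{rem}(T_{i+L})$; the first run of $\sigma_z$ has an empty seed. The total charge is an upper bound on $\mathrm{cost}(\sigma_z)$, and it can be computed from the answers to the calls.

**Lemma 4.6** *If $\max(z,0)\ge i_0$, the total charge of $\sigma_z$ is at most*

$$K\int_{2^z}^\infty\frac{G(\lambda)^2}{\lambda^2}\,d\lambda+\frac n2+3\sum_{i\in I_z}\omega_i.$$

PROOF. Apply Lemma 4.5 to each run, with $r=\mathrm{rem}(V_i)$ and $\lambda_a=2^i$. The intervals of integration do not overlap, and $2r^2/2^i\le2\omega_i$. For the first run, $r/2=n/2$.

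Every other run has $2^i\le n$, and hence $\gamma_i^2\ge2^i$. Therefore $r\le\max(r^2/2^i,2^i)\le\omega_i$. The preceding run ended with a sweep at $2^i$, so the seed is charged at most $|V_i|G(2^i)\le\omega_i/2$. □

**Proof of Theorem 4.1(b):** Take $p=\lceil\log\log n\rceil$, so that $u=1$ and $\sum_i\omega_i=O(\mathsf{opt})$. Each of the $L$ candidates with $-L<z\le0$ ends with a 1-sweep and so covers $\mathcal U$. Return the one with the least total charge.

The sets $I_z$ of these candidates are disjoint, so one of them has $\sum_{i\in I_z}\omega_i=O(\mathsf{opt}/L)$. By Lemmas 4.3 and 4.6, its charge is at most

$$K(8\,\mathsf{opt}-4n)+\frac n2+O(\mathsf{opt}/L)\le\big(8K+O(1/L)\big)\mathsf{opt}.$$

Here $8K=4\cdot2^{1/L}$, so $L=\Theta(1/\varepsilon)$ suffices. There are $p+L^2$ rounds, and each of the $O(\log n)$ lists occupies $O(n\log M)$ bits. ■

## 5. LINEAR-WORK MIN-SUM SET COVER

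**Theorem 5.1** *Fix $\varepsilon>0$. There is a randomized CRCW PRAM algorithm for min-sum set cover with $O(M)$ expected work and $O(\log M(\log\log M)^2)$ expected depth. Its output always covers $\mathcal U$, and costs at most $(4+\varepsilon)\mathsf{opt}$ with probability $1-O(M^{-3})$.*

We must compute sweeps in parallel and avoid spending $M$ work on each run. Fix a large constant $L$ and let $\kappa=1-1/L$, so that $8K=4+O(1/L)$. We may assume that $M$ is large in terms of $L$.

### 5.1 Parallel Sweeps

We store a family as a bipartite incidence graph, with adjacency arrays on both sides.

**Lemma 5.2** *On a graph with $m\le M$ edges and no isolated vertices, a sweep takes $O(m)$ expected work. Up to $M$ simultaneous sweeps finish in $O(\log M\log\log M)$ expected depth.*

PROOF. Let $\eta=(1-\kappa)/6$. We use Lemma 3.5 of [BPT11], applied to the first iteration of their algorithm. That iteration gives the sets independent random priorities, and each element votes for the highest-priority set containing it. It selects every set that receives votes from at least a $1-4\eta$ fraction of its elements. It then deletes the selected sets, their elements, and all sets that lost more than an $\eta$ fraction of their elements. The lemma says that, in expectation, this deletes at least an $\eta^2(1-\eta)/4$ fraction of the edges.

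At least an $\eta$ fraction of the deleted edges end at covered elements. Deleting only the covered elements therefore already removes a constant fraction of the edges in expectation.

Repeat the following on the remaining graph. Compute for each set an upper estimate $\tilde d$ of its current degree, accurate within a factor $1+\eta$, and discard the set if $\tilde d<\lambda$. Hold a vote, and compute estimates $\tilde v$ of the vote counts in the same way. Select the sets with $(1+\eta)\tilde v\ge(1-4\eta)\tilde d$. Assign to each its voters, assign the other newly covered elements to any selected set containing them, and delete the covered elements.

A selected set has at least $(1-4\eta)\lambda/(1+\eta)^2\ge\kappa\lambda$ voters, so the result is a sweep. Every set chosen by BPT's rule is selected. Thus the expected number of edges after $s$ iterations is at most $m\,2^{-\Omega(s)}$. By Markov's inequality and a union bound, the slowest sweep takes $O(\log M)$ iterations in expectation.

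An iteration uses maxima, approximate counting, and approximate compaction of the adjacency arrays. Each takes linear work and $O(\log\log M)$ depth on a CRCW PRAM [SV81, GZ95]. One exact prefix sum at the end lists the selected sets. □

### 5.2 Sampling the Large Thresholds

We run Algorithm 4.1 on a sample of the elements, using a union bound familiar from max cover [BEM17, MV17]. Choose powers of two $1/q=\Theta(\log^2M)$ and $2^{i_0}=\Theta(\log^3M)$, and let $\Lambda=2^{i_0}/q$. If $n\ge\log^6M$, proceed as follows.

1. Keep each element independently with probability $q$, and discard the sets that become empty.
2. Run Algorithm 4.1 on the sample with $p=\lceil\log\log n\rceil$. Keep $\sigma_z$ for $i_0\le z<i_0+L$, taking it to be empty if the sample is too small to define it.
3. Extend each of these $L$ lists on the *full* instance by sweeping at all thresholds $1\le\lambda_j<2^z/q$, in decreasing order. Return the cheapest result.

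If $n<\log^6M$, simply sweep the full instance at all $1\le\lambda_j<2^{H+1}$. By Lemmas 4.3 and 4.5, this costs at most $K(8\,\mathsf{opt}-4n)+3n/2\le8K\,\mathsf{opt}$. It is implemented like Step 3.

**Work and Depth:** Step 2 makes $O(\log M\log\log M)$ sweeps on a graph of expected size $qM$, so its expected work is $O(M)$.

Step 3 uses BPT's lazy transfer between buckets. A set $S$ joins at the first sweep whose threshold is at most $|S|$. After each sweep, we remove its covered elements, which leaves it shorter than that sweep's threshold. The thresholds decrease geometrically, so its sizes sum to $O(L|S|)$. We group the sets by joining time, and build the graph for each sweep, by semisorting. This takes linear expected work and $O(\log M)$ expected depth [GSSB15]. Evaluating the $L$ results takes $O(M)$ expected work and $O(\log M)$ expected depth.

The longest chain has $O(\log\log M)$ sweeps, so Lemma 5.2 gives the claimed depth.

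**Approximation Guarantee:** Hats denote quantities on the sample, and $G$ is the profile of Lemma 4.3 for the full instance. Below, constants in $O(\cdot)$ do not depend on $L$, and $o(\cdot)$ refers to $M\to\infty$ with $L$ fixed.

Let $\zeta=1/\log M$ and $A=9\ln M/(\zeta q)$. Then $A=o(\Lambda)$ and $\Lambda=o(n)$, while $n\le\mathsf{opt}$. For a binomial variable $X$, the Chernoff bounds give $\Pr[|X-\mathbf EX|>\zeta\,\mathbf EX+y]\le2e^{-\zeta y/3}$. There are at most $M^w$ subfamilies of size $w$. Hence, with probability $1-O(M^{-3})$, every subfamily $W$ satisfies

$$\big|\widehat{\mathrm{rem}}(W)/q-\mathrm{rem}(W)\big|\le\zeta\,\mathrm{rem}(W)+A(|W|+1). \tag{2}$$

Assume (2), and let $\xi=\zeta+2A/\Lambda=o(1)$. Taking $W=\emptyset$ gives $\hat n=(1\pm\xi)qn$. In particular, all $L$ candidates are defined.

**Claim 5.3** *The function $\hat G(\lambda)=(1+\xi)\,q\,G(\lambda/q)$ is a profile from $2^{i_0}$ for the sample.*

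PROOF. The bound on $\hat n$ gives $\hat G(\lambda)\ge\min(\lambda,\hat n)$. Let $y=\lambda/q\ge\Lambda$, and let $W$ consist of the optimal sets with $x_i>y$. Then $y|W|+\mathrm{rem}(W)\le G(y)$. Since $G(y)\ge\Lambda$, we also have $|W|+1\le2G(y)/\Lambda$. A $\lambda$-sweep on the sample leaves at most $\lambda|W|+\widehat{\mathrm{rem}}(W)$ elements. By (2), this is at most $(1+\xi)qG(y)$. □

Lemmas 4.3 and 4.4 now give $\sum_{i\ge i_0}\hat\omega_i=O(q\,\mathsf{opt})$. One of the $L$ values of $z$ therefore satisfies

$$\hat\omega_z+\sum_{i\in I_z}\hat\omega_i=O(q\,\mathsf{opt}/L).$$

Fix this $z$, let $\mu=2^z/q$, and let $N$ be the length of $\sigma_z$. The run $T_i$ has at most

$$|V_i|+2^{L+1-i}\,\widehat{\mathrm{rem}}(V_i)\le2^{L+2}2^{-i/2}\sqrt{\hat\omega_i}$$

sets. By Cauchy–Schwarz, $N^2=O(4^L\mathsf{opt}/\Lambda)$, so $A(N+1)^2=o(\mathsf{opt})$. Apply (2) to every prefix of $\sigma_z$, and Lemma 4.6 to the sample. This gives

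$$\begin{aligned}\mathrm{cost}(\sigma_z)&\le\frac{\widehat{\mathrm{cost}}(\sigma_z)/q+AN^2}{1-\zeta}\\&\le K\int_\mu^\infty\frac{G(\lambda)^2}{\lambda^2}\,d\lambda+\frac n2+O(\mathsf{opt}/L)+o(\mathsf{opt}).\end{aligned}$$

It remains to bound the cost of Step 3. The list $\sigma_z$ ends with a $2^z$-sweep on the sample. By (2), Step 3 starts with $r\le2\hat G(2^z)/q+2A(N+1)$ uncovered elements. Thus

$$r^2/\mu\le8\hat\omega_z/q+o(\mathsf{opt})=O(\mathsf{opt}/L)+o(\mathsf{opt}).$$

Also $r\le r^2/\mu+\mu$, and $\mu=o(\mathsf{opt})$. By Lemma 4.5, Step 3 adds at most

$$K\int_1^\mu\frac{G(\lambda)^2}{\lambda^2}\,d\lambda+O(\mathsf{opt}/L)+o(\mathsf{opt}).$$

By Lemma 4.3, the total is at most $(8K+O(1/L)+o(1))\,\mathsf{opt}$. Taking $L=\Theta(1/\varepsilon)$ proves Theorem 5.1. ■

## 6. CONCLUSION

We showed that, with between near-linear and $n^{O(1)}M^{1-\tau}$ memory, a constant ratio above 4 for min-sum set cover takes $\log\log n\pm O(1)$ passes. The chain of buckets in parallel greedy can therefore be shortened exponentially for this problem, and no further by black-box use of MaNIS or sweeps with $n^{O(1)}M^{1-\tau}$ calls. A chain of length $O(\log\log M)$ is compatible with linear work. We leave open whether the logarithmic factor in Corollary 3.2 can be removed for constant $p$, and whether linear work is compatible with $O(\log M)$ depth.
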